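\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\rr{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\eps{\varepsilon}

\title{Minimum-Time Pursuit Beyond the Two-Pursuer Reduction\\in a Multi-Pursuer Single-Evader Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several pursuers with capture radius $r$ chase an equally fast evader in the plane. Casini and Garulli found the minimum capture time in states where two pursuers can do the whole job. This paper extends the solution to an open set of states in which no two pursuers can capture the evader. Consider the point at which two pursuers intercept an evader running between them. If this point is far away compared with the spread of the team, and the other pursuers are late there by an explicit margin, then the interception time is the value of the game if and only if a third pursuer can cover a second, explicitly given point in time. For fixed pursuers and small $r$, this solves the game up to a depth of order $\sqrt r$ inside each side of their convex hull that contains only two pursuers. The critical depth is found to leading order. At larger depths of the same order, the value is determined up to an error that vanishes with $r$.
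\end{abstract}

\noindent Keywords: Pursuit-evasion games; minimum-time capture; switching strategies.

\section{Introduction}

The capture of one agent by a team is a basic model of cooperation in robotics and multi-agent control \cite{chung,zhou}. Its simplest version takes place in an empty plane, with agents that turn instantaneously and share the same top speed. A lone pursuer then never succeeds, so that capture depends entirely on coordination.

The time needed for capture is the value of a differential game \cite{isaacs}. Parallel pursuit catches every evader in the interior of the convex hull of the pursuers \cite{psh}, and sufficient conditions for the optimality of a pursuit time go back to \cite{il}. The game with two pursuers and a positive capture radius is solved in \cite{cg2}. For larger teams, an open-loop solution is given in \cite{vonmoll}. For three pursuers and point capture, the value is known within a factor of two \cite{cg3}. Recent work treats capture of a slower evader \cite{patra} and the defense of a convex target \cite{ik}, but not the minimum time at equal speeds. The closest result is that of Casini and Garulli \cite{cg}: if two pursuers can capture the evader, and no teammate is closer to their optimal capture point, then the two-pursuer solution is optimal for the whole team. This requires the evader to be within distance $r$ of a segment joining two pursuers.

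This paper removes the requirement that some pair can capture the evader. An evader lying behind the segment between two pursuers can run between them, and is then intercepted at a point $H$ at a time $T$. If the evader turns back instead, the pair alone may lose it. The question is what the rest of the team must be able to do for $T$ to remain the value of the game. The answer involves a single point $H^*$, which we call the guard point.

There are three contributions. First, if every other pursuer is too far from both $H$ and $H^*$ to cover them by time $T$, then the value exceeds $T$. Second, under two explicit inequalities, which say that $H$ is distant and that the other pursuers miss it by a margin, the value equals $T$ exactly when one of them can cover $H^*$. This is the main result, and it comes with an optimal switching strategy. Third, let the pursuers be fixed and the evader be at depth $a\sqrt r$ inside a side of their convex hull that contains only two pursuers. For small $r$ the value is exactly $T$ when $a$ is below an explicit threshold, and above the threshold we compute the limit of the excess over $T$ as $r\to0$. To our knowledge, this is the first solution of the game on an open set of states from which the evader can escape every pair of pursuers. The problem for arbitrary states remains open.

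Section~\ref{sec:game} states the game and recalls known facts. Section~\ref{sec:guard} contains the results on the minimum capture time, and Section~\ref{sec:strategy} constructs the pursuit strategy. Examples are worked out in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\subsection{Notation and definitions}
A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. The closed disc with center $P$ and radius $r$ is $\cC(P,r)$, and $\partial\cC(P,r)$ is its boundary. The segment joining $P$ and $Q$ is $\overline{PQ}$. For a real number $u$, we set $u_+=\max\{u,0\}$.

\section{Multi-pursuer single-evader game}\label{sec:game}

The evader $E$ and the pursuers $P_1,\dots,P_p$, $p\ge3$, follow Lipschitz paths in $\rr^2$ with speed at most $1$. Capture takes place as soon as $\|P_k-E\|\le r$ for some $k$, where $r>0$. Initially $\|P_k-E\|>r$ for all $k$.

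A pursuit strategy assigns paths of the pursuers to each path of the evader, in such a way that their motion up to any time depends only on the evader's motion up to that time. The \emph{minimum capture time} $V$ is the infimum, over pursuit strategies, of the worst-case capture time. Since the controls enter the dynamics separately, $V$ is also the value in state-feedback strategies, when trajectories are defined as limits of sampled ones \cite{ks}. The proofs do not use this equivalence.

We shall use a standard device. A \emph{virtual pursuer} of radius $\varrho\ge0$ for $P_k$ is a point $Q$ with $\cC(Q,\varrho)\subset\cC(P_k,r)$. The inclusion persists if $P_k$ copies the velocity of $Q$. Hence a pursuer may at any time be replaced by a virtual one, and capture by the latter implies capture by the former.

\subsection{Known results on the capture time}

A pair $P_i,P_j$ can force capture if and only if the distance from $E$ to $\overline{P_iP_j}$ is less than $r$ \cite{cg2}. In optimal play the three agents then run to a point $H_{ij}$, lying on the evader's side of the line $P_iP_j$, and capture occurs at time $T_{ij}=\|E-H_{ij}\|$. Theorem~2 of \cite{cg} states that $V=T_{ij}$ if such a pair satisfies
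\begin{equation}\label{eq:CG}
\|P_k-H_{ij}\|\ge T_{ij}+r,\qquad k=1,\dots,p.
\end{equation}

Our strategy ends with one of the next two results. The first is a special case of \cite{cg2}. The second is the bound of \cite{cg3} for the parallel pursuit of \cite{psh}. Short proofs for the present class of strategies are included in the Appendix.

\begin{proposition}\label{prop:two}
Let $E$ lie on the segment joining two pursuers of radius $r$, at distances $d_+,d_->r$ from them. Then they can capture it within time $(d_+d_--r^2)/(2r)$.
\end{proposition}

\begin{proposition}\label{prop:three}
If the Voronoi cell of $E$ with respect to three pursuers of radius $0$ is a triangle, then they can capture $E$ within a time equal to the length of its longest side.
\end{proposition}

\section{Guarding condition and minimum capture time}\label{sec:guard}

Choose a pair of pursuers, say $P_1,P_2$, and coordinates in which the initial positions are
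\[
P_1=[-d,0]',\qquad P_2=[d,0]',\qquad E=[x,-y]',\qquad d,y>0.
\]
The perpendicular bisector of $\overline{P_1P_2}$ is called the \emph{axis}.

\begin{definition}
An \emph{interception point} is a point $H=[0,h]'$, $h>0$, such that $\|P_1-H\|=\|E-H\|+r$. We write $T=\|E-H\|$ and $R=T+r$. The associated \emph{guard point} is
\begin{equation}\label{eq:Hstar}
H^*=\Big[0,\;h-\frac{2rh(h+y)}{rh+yR}\Big]'.
\end{equation}
\end{definition}

Unlike $H_{12}$, the point $H$ lies across the line $P_1P_2$ from the evader. It may exist when $y\ge r$, that is, when the pair cannot force capture. From $R^2=d^2+h^2$ and $T^2=x^2+(h+y)^2$ one gets
\begin{equation}\label{eq:T}
2rT+2y\sqrt{T^2-x^2}=d^2-x^2+y^2-r^2,\qquad h=\sqrt{T^2-x^2}-y.
\end{equation}
Thus $H$ is unique, and it exists whenever \eqref{eq:T} has a solution with $h>0$. Set
\begin{equation}\label{eq:angles}
S=\frac dR,\quad C=\frac hR,\quad s=\frac xT,\quad c=\frac{h+y}T,\quad \mu=c-C,\quad \theta^*=\frac{rC}{\mu}.
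\end{equation}
The unit vectors from $P_1$, $P_2$ and $E$ towards $H$ are $[S,C]'$, $[-S,C]'$ and $[-s,c]'$. Moreover,
\[
\mu>0,\qquad S^2-s^2=\mu(c+C)>0,\qquad \theta^*=\frac{rhT}{rh+yR}<T,\qquad H^*=H-[0,2c\theta^*]'.
\]
If the three agents run to $H$, the evader crosses the segment between the pursuers at time $T-\theta^*$. The guard point is the mirror image of $H$ in that segment.

The analogue of \eqref{eq:CG} gives a lower bound, by the argument used in \cite{cg}.

\begin{lemma}\label{lem:lower}
If $\|P_k-H\|\ge R$ for all $k$, an evader running straight to $H$ is not captured before time $T$. Hence $V\ge T$.
\end{lemma}
\begin{proof}
Capture by $P_k$ at time $t<T$ gives $R\le\|P_k(0)-E(t)\|+\|E(t)-H\|\le R$. Equality places $P_k(0)$ on the ray from $H$ through $E(0)$, at distance $R$ from $H$. Then $\|P_k(0)-E(0)\|=r$, which is excluded.
\end{proof}

In contrast with \cite{cg}, this bound need not be attained.

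\begin{theorem}\label{th:nec}
Let $H$ be an interception point. If $\|P_k-H\|>R$ and $\|P_k-H^*\|>R$ for all $k\ge3$, then $V>T$.
\end{theorem}
\begin{proof}
Choose $\tau\in(\theta^*,T)$ so close to $\theta^*$ that $B=H-[0,2c\tau]'$ satisfies $\|P_k-B\|>R$ for all $k\ge3$. By Lemma~\ref{lem:lower}, the evader safely reaches $F=H-\tau[-s,c]'$ at time $T-\tau$. The circle $\Gamma=\partial\cC(F,\tau)$ passes through $H$ and $B$.

We claim that, for any points $\hat P_k\in\cC(P_k,T-\tau)$, the discs $\cC(\hat P_k,\tau+r)\subset\cC(P_k,R)$ do not cover $\Gamma$. Suppose they do. The discs with $k\ge3$ miss $B$ and a neighborhood of $H$. The tangent $[c,s]'$ to $\Gamma$ at $H$ has positive inner product with $[S,C]'$ and negative inner product with $[-S,C]'$. Hence the points of $\Gamma$ just to the right of $H$ are outside $\cC(P_1,R)$, and those just to the left are outside $\cC(P_2,R)$. The former are covered by the second disc and the latter by the first. Being closed, both discs contain $H$. This forces $\hat P_1=H-(\tau+r)[S,C]'$ and $\hat P_2=H-(\tau+r)[-S,C]'$. These two discs meet the axis in a segment that extends below $H$ for a length $2C(\tau+r)<2c\tau$. So $B$ is not covered, and the claim follows.

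By compactness, there is $\delta>0$ such that, wherever the pursuers are at time $T-\tau$, some point of $\Gamma$ is at distance at least $\tau+r+3\delta$ from all of them. Running straight through that point, the evader stays at distance at least $r+\delta$ from the pursuers until time $T+\delta$.
\end{proof}

The main result is that the guard point is the only obstruction, provided that $H$ is distant and the inequality of Lemma~\ref{lem:lower} holds with a margin.

\begin{theorem}\label{th:main}
Let $H$ be an interception point, and let all pursuers be within distance $w$ of the axis. Assume that
\begin{equation}\label{eq:ass}
R\ge20w,\qquad \|P_k-H\|\ge R+\frac{40w^2}{R},\quad k=3,\dots,p.
\end{equation}
Then $V=T$ if and only if
\begin{equation}\label{eq:guard}
\|P_k-H^*\|\le R\quad\text{for some }k\ge3.
\end{equation}
In that case, running straight to $H$ is optimal for the evader, and $P_1,P_2,P_k$ can guarantee capture by time $T$ whatever the other pursuers do.
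\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} gives $V\ge T$. If \eqref{eq:guard} fails, then $V>T$ by Theorem~\ref{th:nec}. If it holds, then $V\le T$ by Theorem~\ref{th:strategy} below.
\end{proof}

\begin{remark}
For the implication from \eqref{eq:guard} to $V=T$, only $P_1$, $P_2$ and the guard $P_k$ need to be within distance $w$ of the axis, and only the guard needs the margin in \eqref{eq:ass}. The other pursuers just have to be at distance at least $R$ from $H$.
\end{remark}

Assumption \eqref{eq:ass} holds automatically when $r$ is small and the evader approaches an interior point of a side of the convex hull that contains only two pursuers. The next theorem describes that regime on both sides of condition \eqref{eq:guard}.

\begin{theorem}\label{th:layer}
Fix $P_1=[-d,0]'$, $P_2=[d,0]'$ and points $P_3,\dots,P_p$ strictly below the line $P_1P_2$. Let $D$ be the least of their distances from that line. Fix $x\in(-d,d)$ and $a>0$, and set
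\[
E=[x,-a\sqrt r\,]',\qquad a^*=\sqrt{\frac{d^2-x^2}{D}}.
\]
For all sufficiently small $r$ the interception point exists. Moreover:
\begin{enumerate}
\item[i)] if $a<a^*$, then $V=T$ for all sufficiently small $r$;
\item[ii)] if $a\ge a^*$, then $\displaystyle\lim_{r\to0}\,(V-T)=\frac D2\Big(1-\frac{a^*}{a}\Big)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

In Theorem~\ref{th:layer}, for small $r$, the evader is farther than $r$ from every segment joining two pursuers, so that \eqref{eq:CG} does not apply. The depth at which the exact value is known thus grows from at most $r$ to $(a^*-o(1))\sqrt r$. Part ii) shows that the formula $V=T$ fails for any larger constant. Since $T$ is of order $r^{-1/2}$, it also determines a diverging value up to a vanishing error.

\section{A guarded switching strategy}\label{sec:strategy}

In the first stage of the strategy, the guard runs towards the guard point, while the pair follows a piecewise affine function of time and of the evader's position. This law is described first.

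Fix $\varrho\in(0,r]$ and set $\theta=\varrho C/\mu\le\theta^*$. Translate the frame along the axis so that $H=[0,c\theta]'$. Write $E(t)=[e_1,e_2]'$ and $\tau=T-t$. Define $G,Z,U,\alpha,\beta$, which are affine functions of $(t,E(t))$, by
\begin{equation}\label{eq:coord}
\tau=G+sSZ,\quad e_1=sG+SZ,\quad e_2=-cU,\quad U=\alpha+\beta,\quad G=\theta-\alpha+\beta.
\end{equation}
At $t=0$ one has $G=T$, $Z=\alpha=0$ and $U=\beta=T-\theta>0$. Along the straight run to $H$, $Z$ and $\alpha$ stay zero and $G=\tau$. In general, $Z$ measures the lateral deviation from that run and $\alpha$ the ground lost with respect to it.

Given a function $\sigma(t)$ with $\sigma(0)=0$, define
\begin{equation}\label{eq:law}
Q_\pm=\big[\pm\big(S(G+\varrho)+sZ\big),\;-CU+\mu\sigma\big]'.
\end{equation}
Then $Q_\pm(0)=H-(T+\varrho)[\mp S,C]'$. So $Q_-$ and $Q_+$ are virtual pursuers of radius $\varrho$ for $P_1$ and $P_2$. From \eqref{eq:coord},
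\begin{equation}\label{eq:rel}
Q_\pm-E=\big[\pm(\varrho S+\ell_\pm),\;\mu(U+\sigma)\big]',\qquad \ell_\pm=(S\mp s)(G\mp Z).
\end{equation}
The term $\sigma$ moves the pair ahead of an evader that loses ground. The next lemma shows how much of this the speed limit allows.

\begin{lemma}\label{lem:speed}
Along every evader path, $\dot G<0$ and $\dot\beta\le0\le\dot\alpha$ almost everywhere. Let $M=2C^2/S^2$. If $\sigma$ is Lipschitz and $\dot\sigma=M(\nu_1\dot\alpha+\nu_2\dot\beta)$ almost everywhere, with $\nu_1(t),\nu_2(t)\in[0,1]$, then $\|\dot Q_\pm\|\le1$.
\end{lemma}
\begin{proof}
Since $c^2G=\tau-se_1$ and $|s|<1$, one has $\dot\beta-\dot\alpha=\dot G<0$. Using $1=\dot\tau^2$,
\[
0\le1-\|\dot E\|^2=c^2(\dot G^2-\dot U^2-S^2\dot Z^2)=c^2(-4\dot\alpha\dot\beta-S^2\dot Z^2).
\]
Hence $\dot\alpha\dot\beta\le0$, which gives the signs. Put $u=\mu\dot\sigma/(2C)$ and $m=\mu C/S^2\le C/(1+C)<1$. Then $u=m(\nu_1\dot\alpha+\nu_2\dot\beta)$, so that $m\dot\beta\le u\le m\dot\alpha$. Therefore
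\begin{align*}
\frac{1-\|\dot Q_\pm\|^2}{C^2}&=\dot G^2-(\dot U-2u)^2-s^2\dot Z^2=4(\dot\alpha-u)(u-\dot\beta)-s^2\dot Z^2\\
&\ge-4(1-m)^2\dot\alpha\dot\beta-s^2\dot Z^2\ge\big((1-m)^2S^2-s^2\big)\dot Z^2.
\end{align*}
Finally, $(1-m)^2S^2\ge S^2-2\mu C\ge S^2-\mu(c+C)=s^2$.
\end{proof}

Now let $\|P_3-H^*\|\le R<\|P_3-H\|$. Choose $O\in\overline{H^*H}$ with $\|P_3-O\|=R$, and choose $\varrho\in(0,r]$ so that $O=H-[0,2c\theta]'$. Set $n=[n_1,n_2]'=(O-P_3)/R$. The point $Q_3=O-\tau n$ moves at unit speed, and it is a virtual pursuer of radius $0$ for $P_3$.

\begin{definition}
In the \emph{guarded switching strategy}, $P_1,P_2,P_3$ copy the velocities of $Q_-,Q_+,Q_3$, with
\begin{equation}\label{eq:sigma}
\sigma=M\min\{\alpha,(2\beta-G)_+\},
\end{equation}
as long as both of the following hold:
\begin{align}
2\beta G&>CZ^2,\label{eq:s1}\\
2(G^2-Z^2)&>\beta(G+\sigma).\label{eq:s2}
\end{align}
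If this stage ends with equality in \eqref{eq:s1}, $P_1$ and $P_2$ switch to the strategy of Proposition~\ref{prop:two} for the virtual pursuers
\begin{equation}\label{eq:v1}
E\pm[\hat\varrho S+\ell_\pm,0]',\quad\text{of radius }\hat\varrho=\mu(G-2\beta)/C.
\end{equation}
Otherwise, the three pursuers switch to the strategy of Proposition~\ref{prop:three} for the virtual pursuers
\begin{equation}\label{eq:v2}
N_\pm=E+[\pm\ell_\pm,\;\mu(G+\sigma)]'\quad\text{and}\quad Q_3,\quad\text{of radius }0.
\end{equation}
\end{definition}

\begin{theorem}\label{th:strategy}
Let $H$ be an interception point, and let $P_1,P_2,P_3$ be within distance $w$ of the axis. Assume $R\ge20w$, $\|P_3-H\|\ge R+40w^2/R$ and $\|P_3-H^*\|\le R$. Then the guarded switching strategy is admissible and captures the evader by time $T$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Ending a pursuit with a two-pursuer game is the idea of \cite{cg}. Here the stage that precedes the switch is optimal too. The second switch deals with an evader that retreats instead of crossing.

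\section{Numerical examples}\label{sec:examples}

\begin{example}
Let $r=1$, $P_1=[-200,0]'$, $P_2=[200,0]'$, $P_3=[0,-D]'$ with $D\ge324$, and $E=[0,-3]'$. The evader is at least three capture radii from every side of the triangle, so no pair can capture it. Equations \eqref{eq:T} and \eqref{eq:Hstar} give $T=5001$, $H=[0,4998]'$ and $H^*=[0,2499]'$. Assumption \eqref{eq:ass} holds with $w=200$. By Theorem~\ref{th:main},
\[
V=5001\quad\text{for }324\le D\le2503,\qquad V>5001\quad\text{for }D>2503.
\]
The first range includes the equilateral formation.
\end{example}

\begin{example}
Let three pursuers form an equilateral triangle of side $2$, with the evader at depth $a\sqrt r$ below the midpoint of a side. Then $D=\sqrt3$ and $a^*=3^{-1/4}\approx0.76$. By Theorem~\ref{th:layer}, $V=T$ for $a=0.75$ and small $r$, while $V-T\to\sqrt3/8$ for $a=2a^*$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

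The interception time of two pursuers can be the value of the multi-pursuer game even though no pair is able to capture the evader. Under assumption \eqref{eq:ass}, this happens exactly when a third pursuer can cover the guard point, and a strategy with a single switch is then optimal. The constants in \eqref{eq:ass} have not been optimized. The exact value when \eqref{eq:guard} fails, for which only the limit in Theorem~\ref{th:layer} has been obtained, remains open, as does the value for general states deep inside the convex hull.

\section*{Appendix}

\subsection*{Proofs of Propositions \ref{prop:two} and \ref{prop:three}}

For Proposition~\ref{prop:two}, let the pursuers start at $[\pm d,0]'$. Write $E=[e_1,e_2]'$, $\tau=(d_+d_--r^2)/(2r)-t$ and $g=(\tau^2-e_1^2)^{1/2}$. Since $d_\pm>r$, one has $g(0)>0$. The function $g$ is nonincreasing and reaches zero no later than $\tau$. Until then, set $\varrho=rg/g(0)$ and define $\chi$ and $\varphi>0$ by
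\[
\tau=g\cosh\chi,\qquad e_1=g\sinh\chi,\qquad \tau+\varrho=g\cosh\varphi .
\]
As $\cosh\varphi-\cosh\chi$ is a positive constant, $|\dot\varphi|\le|\dot\chi|$. The points $K_\pm=[\pm g\sinh\varphi,e_2]'$ start at the pursuers and satisfy
\[
(1-\dot\varrho)^2-\|\dot K_\pm\|^2=\dot g^2-g^2\dot\varphi^2-\dot e_2^2\ge\dot g^2-g^2\dot\chi^2-\dot e_2^2=1-\|\dot E\|^2\ge0.
\]
So the velocities $\dot K_\pm/(1-\dot\varrho)$ are admissible, and they keep the pursuers within $r-\varrho$ of $K_\pm$. Since $(g\sinh\varphi)^2=e_1^2+2\tau\varrho+\varrho^2$, one of $K_\pm$ coincides with $E$ when $g$ reaches zero.

For Proposition~\ref{prop:three}, let $u_k$ be the unit vector from $E$ to $P_k$, and let $A_k$ be the altitude of the initial cell over the side normal to $u_k$. When $\dot E=v$, set $\dot P_k=v-\lambda_k(v)u_k$, where $\lambda_k(v)=\max\{\lambda\ge0:\|v-\lambda u_k\|\le1\}$. The sum $\sum_k\|P_k-E\|/(2A_k)$ starts at $1$ and decreases at rate $\sum_k\lambda_k(v)/(2A_k)$. This rate is concave in $v$, so it is least at a unit vector, where it equals $\kappa=\sum_k(v'u_k)_+/A_k$. The numbers $-v'u_k/A_k$ are the increments of the barycentric coordinates along $v$, and they add up to zero. Hence $v$ is $\kappa$ times the difference of two points of the initial cell, and $1/\kappa$ is at most its diameter. \hfill$\blacksquare$

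\subsection*{Proof of Theorem \ref{th:strategy}}

We first put Proposition~\ref{prop:three} in an explicit form.

\begin{lemma}\label{lem:tri}
Let three pursuers of radius $0$ be at $E+[\ell_+,Y]'$, $E+[-\ell_-,Y]'$ and $E+[X,-W]'$, with $\ell_\pm,Y,W>0$. Assume $Y/\ell_\pm\le q\le1/\sqrt3$ and $q|X|<W$, and set $\hat X=X-(\ell_+-\ell_-)/2$. Then they can capture the evader within time
\[
\frac{\sqrt{1+q^2}}{1-q|X|/W}\left(\frac W2+\frac{\ell_+\ell_-+Y^2}{2Y}+\frac{\hat X^2}{2W}\right).
\]
\end{lemma}
\begin{proof}
Put $E$ at the origin. The first two bisectors meet at $[b_1,b_2]'$, where $b_1=(\ell_+-\ell_-)/2$ and $b_2=(\ell_+\ell_-+Y^2)/(2Y)$. They bound a wedge with edge directions $[\pm q_\pm,-1]'$, where $q_\pm=Y/\ell_\pm$. The point $[b_1,b_2]'+L_\pm[\pm q_\pm,-1]'$ is on the third bisector when
\[
L_\pm(W\pm q_\pm X)=\tfrac12\big(W^2+\hat X^2-b_1^2\big)+Wb_2.
\]
Since $W\pm q_\pm X>0$, the cell is a triangle. Its angle at $[b_1,b_2]'$ is at most $\pi/3$, so one of the two adjacent sides is longest. These have lengths $L_\pm(1+q_\pm^2)^{1/2}$, and Proposition~\ref{prop:three} applies.
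\end{proof}

We now prove the theorem. Set $\eps=w/R\le1/20$, so that $|s|<S\le\eps$ and $|n_1|\le\eps$. The length $L=\|H-O\|=2c\theta$ satisfies $40\eps^2R\le L<2R$. Hence
\begin{equation}\label{eq:theta}
\theta\ge20\eps^2T.
\end{equation}
Moreover $n_2>0$. Otherwise $n_2\le-(1-\eps^2)$, and $\|P_3-H\|^2=R^2+L^2+2RLn_2\le R^2(1+4\eps^2)$, against the assumed margin. Thus $c,C,n_2\in[1-0.501\eps^2,1]$ and $\mu\le0.501\eps^2$.

Since $2\beta-G=\alpha+\beta-\theta$, the function \eqref{eq:sigma} has derivative $0$, $M\dot\alpha$ or $M(\dot\alpha+\dot\beta)$ almost everywhere. By Lemma~\ref{lem:speed}, the first stage is admissible, with $\alpha\ge0$, $\sigma\ge0$ and $G\le T$. Conditions \eqref{eq:s1}--\eqref{eq:s2} hold at $t=0$. While they hold, $G$ cannot vanish, so
\[
G>0,\qquad 0<\beta<2G,\qquad |Z|<G,\qquad\tau>0.
\]
Hence the first stage ends by time $T$, with all these inequalities, as well as \eqref{eq:s1}--\eqref{eq:s2}, holding in weak form. From now on all quantities are evaluated at that instant. We show that capture takes at most an additional time $\tau$.

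\medskip\noindent\emph{Case 1: $G=0$.} Then $Z=\beta=\sigma=\tau=0$ and $U=\theta$. By \eqref{eq:rel}, $Q_\pm-E=\varrho[\pm S,C]'$, so the evader has been captured.

\medskip\noindent\emph{Case 2: $G>0$ and $2\beta G=CZ^2$.} Then $2\beta\le CG<G$, so $\sigma=0$ and $\hat\varrho>0$. One has $\varrho-\hat\varrho=\mu U/C\ge0$, and the points \eqref{eq:v1} equal $Q_\pm-(\varrho-\hat\varrho)[\pm S,C]'$. They are therefore virtual pursuers of radius $\hat\varrho$, with $E$ on the segment between them. Their abscissas are $\pm\hat d$, where $\hat d=S(G+\hat\varrho)+sZ$. Using $C(G+\hat\varrho)=cG-2\mu\beta$,
\begin{align*}
\big((\tau+\hat\varrho)^2-\hat d^2\big)-(\tau^2-e_1^2)&=C^2\big((G+\hat\varrho)^2-s^2Z^2\big)-c^2(G^2-S^2Z^2)\\
&=\mu\big((c+C)Z^2-4c\beta G+4\mu\beta^2\big)\ge\mu(2CZ^2-4\beta G)=0.
\end{align*}
So their distances $d_\pm=\hat d\mp e_1$ from $E$ satisfy $d_+d_--\hat\varrho^2\le2\hat\varrho\tau$. Either capture has occurred, or Proposition~\ref{prop:two} gives it within time $\tau$.

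\medskip\noindent\emph{Case 3: $G>0$ and equality holds in \eqref{eq:s2}.} Rescale lengths and times so that $G=1$. Then $\theta\ge20\eps^2$ by \eqref{eq:theta}, and $|\tau-1|\le\eps^2$. With $J=1+\sigma$,
\[
1-Z^2=\beta J/2,\qquad 2\beta\ge CZ^2.
\]
If $\beta\le1/2$, then $J=1$ and $\beta\ge2C/(4+C)>0.399$. If $\beta>1/2$, then $J\le2/\beta<4$. So $\beta>0.399$ and $\sigma<3$ in both cases. If $\beta>0.6$, then $M(2\beta-1)>3$, whence $\sigma=M\alpha$ and $\alpha<3/M\le2\eps^2$. It follows that
\begin{equation}\label{eq:A}
1-\beta=\theta-\alpha\ge18\eps^2,
\end{equation}
and this bound is trivial for $\beta\le0.6$. In particular $0\le\alpha\le\theta$. By \eqref{eq:rel},
\[
N_\pm-Q_\pm=[\mp\varrho S,\;\mu(\theta-2\alpha)]',
\]
which has norm at most $\varrho$ because $\mu\theta=\varrho C$. So the points \eqref{eq:v2} are virtual pursuers.

We apply Lemma~\ref{lem:tri} to them. Here $\ell_\pm>0$, $(\ell_+-\ell_-)/2=-e_1$ and
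\[
Y=\mu J,\qquad X=-\tau n_1-e_1,\qquad \hat X=-\tau n_1,\qquad W=\tau n_2+c(1-2\beta).
\]
The bounds above give $|X|\le3.01\eps$, $\hat X^2\le1.02\eps^2$ and $|W-2(1-\beta)|\le2.01\eps^2$. In particular $W>33.9\eps^2$, by \eqref{eq:A}. Furthermore,
\begin{gather*}
\frac{Y}{\ell_\pm}=\frac{2(S\pm s)(1\pm Z)}{(c+C)\beta}\le q:=\frac{4.01\eps}{\beta}<\frac1{\sqrt3},\\
\frac{\ell_+\ell_-+Y^2}{2Y}=\frac{(c+C)\beta}{4}+\frac{\mu J}2\le\frac\beta2+1.01\eps^2.
\end{gather*}
Set $\omega=\eps^2/W$, so that $q|X|/W\le12.1\omega/\beta$. Provided that this is less than $1$, Lemma~\ref{lem:tri} gives capture within time
\[
\Phi(\beta,\omega)=\frac{\sqrt{1+0.041/\beta^2}}{1-12.1\omega/\beta}\,\Big(1.006-\frac\beta2+0.51\omega\Big).
\]
The function $\Phi$ decreases with $\beta$ and increases with $\omega$. In the table, $\omega$ is bounded through $W\ge2(1-\beta)-0.0051$ in the first three columns and through $W>33.9\eps^2$ in the last. The other rows are evaluated at the left end of each interval.
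\[
\begin{array}{c|cccc}
\beta&[0.399,0.5]&[0.5,0.8]&[0.8,0.9]&[0.9,1)\\\hline
\omega\le&0.0026&0.0064&0.013&0.03\\
12.1\omega/\beta\le&0.079&0.155&0.197&0.404\\
\Phi\le&0.984&0.970&0.787&0.982
\end{array}
\]
In every case $\Phi<0.99<1-\eps^2\le\tau$, which completes the proof. \hfill$\blacksquare$

\subsection*{Proof of Theorem \ref{th:layer}}

Set $\rho=\sqrt{d^2-x^2}$, $y=a\sqrt r$, $\theta_0=\rho^2/(2a^2)$ and $\theta_1=D/2$. Let $D_k$ be the distance of $P_k$ from the line $P_1P_2$, with $D_3=D$. For small $r$, equation \eqref{eq:T} has a solution, and
\begin{equation}\label{eq:asym}
T=\frac{\rho^2}{2y}-\theta_0+O(\sqrt r),\qquad h=T+O(\sqrt r),\qquad\theta^*=\theta_0+o(1).
\end{equation}
Hence $R\to\infty$ and, for $k\ge3$,
\[
\|P_k-H\|=R+D_k+o(1),\qquad\|P_k-H^*\|=R+D_k-2\theta_0+o(1).
\]
Thus \eqref{eq:ass} holds for small $r$, and $V\ge T$. If $a<a^*$, then $2\theta_0>D$, and i) follows from Theorem~\ref{th:main}.

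Assume now $a\ge a^*$, that is, $\theta_0\le\theta_1$. We must show that $V-T\to(\sqrt{\theta_1}-\sqrt{\theta_0})^2$.

\medskip\noindent\emph{Upper bound.} Fix $0<\bar\theta<\sqrt{\theta_0\theta_1}$ and $0<\lambda<1$. The error terms below may depend on these numbers, but not on the evader's path. Let $\varrho=r\bar\theta/\theta_0$, and let $\bar H$, $\bar T$ be the interception point and time for the capture radius $\varrho$. We use \eqref{eq:angles} and \eqref{eq:coord}--\eqref{eq:rel} with $\varrho,\bar H,\bar T$ in place of $r,H,T$, so that $Q_-(0)=P_1$ and $Q_+(0)=P_2$. As in \eqref{eq:asym},
\[
\bar T=T+\theta_0-\bar\theta+o(1),\qquad\theta=\bar\theta+o(1),\qquad\mu=(1+o(1))\,r/\theta_0.
\]
Also, $S$ and $S\pm s$ are of exact order $\sqrt r$, and $M$ is of exact order $1/r$.

Let $P_1=Q_-$ and $P_2=Q_+$, now with $\sigma=M\min\{\alpha,\beta\}$. This is admissible by Lemma~\ref{lem:speed}. Let $P_3$ move at unit speed along the ray towards $\bar H$. Write $d_\pm=\varrho S+\ell_\pm$, $Y=\mu(U+\sigma)$ and $g=1+|G|$. The first stage lasts while
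\[
Y>0\quad\text{and}\quad d_+d_->\lambda gY.
\]
Both inequalities hold initially for small $r$, since then $d_+d_-=\rho^2$ and $gY\to\rho^2/2$.

Up to the end of this stage $d_\pm\ge0$, so $|Z|\le G+O(r)$. Hence $-O(r)\le G\le\bar T=O(r^{-1/2})$ and $t=\bar T-G+o(1)$. In particular, the stage ends. Moreover $d_\pm=O(\sqrt r\,g)$, so $Y=O(rg)$ and $\alpha+\beta+\sigma=O(r^{-1/2})$. We claim that
\begin{equation}\label{eq:ab}
\alpha\le\bar\theta+o(1),\qquad\beta\ge-o(1).
\end{equation}
If $\beta\ge0$, the bound on $\sigma$ gives $\min\{\alpha,\beta\}=O(\sqrt r)$, and the claim follows from $\alpha=\theta+\beta-G$. If $\beta<0$, the same identity bounds $\alpha$, and $Y\ge0$ gives $\beta\ge-\alpha/(M+1)$.

Suppose that the stage ends with $Y=0$. Then $\beta\le0$, so $G\le\theta$. The evader lies on $\overline{P_1P_2}$, and $d_+d_-\le2\mu G^2+O(r^2)$. By Proposition~\ref{prop:two}, with the true radius $r$, capture occurs by time
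\[
\bar T-G+G^2/\theta_0+o(1)\le\bar T+\max\{0,\bar\theta^2/\theta_0-\bar\theta\}+o(1)\le\bar T-\bar\theta+\theta_1+o(1).
\]

Suppose instead that it ends with $d_+d_-=\lambda gY>0$. We apply Lemma~\ref{lem:tri} to $P_1,P_2,P_3$, with $d_\pm$ in place of $\ell_\pm$. One has $Y/d_\pm=d_\mp/(\lambda g)=O(\sqrt r)$. The evader is $c(G+2\alpha)$ below $\bar H$. The third pursuer is at distance $G+D+o(1)$ from $\bar H$, in a direction making an angle $O(\sqrt r)$ with the downward axis. Therefore $X$ and $\hat X$ are $O(\sqrt r\,g)=O(1)$, and $W=2\theta_1-2\alpha+o(1)$, which is bounded away from zero by \eqref{eq:ab}. For small $r$, the remaining time is at most
\[
(1+O(\sqrt r))\big(\theta_1-\alpha+\lambda g/2+o(1)+O(rg^2)\big)\le\theta_1-\alpha+\lambda g.
\]
Since $G+\alpha=\theta+\beta$ and $g\le1+\bar\theta+\beta+o(1)$, capture occurs by time
\[
\bar T-\bar\theta+\theta_1+\lambda(1+\bar\theta)-(1-\lambda)\beta+o(1).
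\]
By \eqref{eq:ab}, both cases give $V-T\le\theta_0+\theta_1-2\bar\theta+\lambda(1+\bar\theta)+o(1)$. Letting $\lambda\to0$ and $\bar\theta\to\sqrt{\theta_0\theta_1}$ proves the upper bound.

\medskip\noindent\emph{Lower bound.} The evader uses a path with two straight legs, as in the lower bound of \cite{cg3} for point capture. Since $V\ge T$, we may assume $\theta_0<\theta_1$. Return to the frame of Section~\ref{sec:guard}, fix $\tau\in(\theta_0,\theta_1)$, and take a strategy that guarantees capture by time $V+r$. Set $t=V+r-\tau$. By the upper bound, $t=T+O(1)$.

Let the evader run straight at unit speed for a time $t$, to the point
\[
F=[\xi,f]',\qquad\xi=x\sqrt{2\tau r}/\rho,\qquad f=t+O(\sqrt r).
\]
If capture occurs on the way, let the pursuers copy the evader's velocity from then on. Set $z_k=P_k(t)-F$. For each unit vector $v$ there is $k$ with $\|\tau v-z_k\|\le\tau+r$, since otherwise the evader would survive beyond $t+\tau$ by continuing along $v$. For $k\ge3$, the second coordinate of $z_k$ is at most $-D+o(1)<-2\tau-r$. So $k\in\{1,2\}$, that is,
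\[
\max_{k=1,2}\ \big(2\tau(r+v'z_k)+r^2-\|z_k\|^2\big)\ge0 .
\]
This extends to $\|v\|\le1$, because some nonzero direction has nonpositive inner product with both $z_1$ and $z_2$. By the minimax theorem, there are weights $\pi_1,\pi_2\ge0$ with sum $1$ such that, for $\bar z=\pi_1z_1+\pi_2z_2$,
\begin{equation}\label{eq:cert}
\pi_1\|z_1\|^2+\pi_2\|z_2\|^2\le2\tau(r-\|\bar z\|)+r^2.
\end{equation}
In particular $\|\bar z\|=O(r)$. Let $\zeta_k$ be the first coordinate of $z_k$. The speed limit gives
\[
t^2\ge\|F+z_k-P_k(0)\|^2\ge\|F\|^2+2F'z_k+d^2-2d|\xi+\zeta_k|,\qquad k=1,2.
\]
Average these inequalities with the weights $\pi_k$. By the Cauchy--Schwarz inequality, \eqref{eq:cert}, the identity $\xi^2+2\tau r=2\tau rd^2/\rho^2$ and the concavity of the square root,
\begin{align*}
\|F\|^2+d^2-t^2&\le2\|F\|\|\bar z\|+2d\Big(\frac{2\tau rd^2}{\rho^2}-2\tau\|\bar z\|+O(r^{3/2})\Big)^{1/2}\\
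&\le\frac{2d^2}{\rho}\sqrt{2\tau r}+2\|\bar z\|\Big(\|F\|-\rho\sqrt{\frac{\tau}{2r}}\Big)+O(r).
\end{align*}
The last bracket is negative for small $r$, because $\|F\|=\rho\sqrt{\theta_0/(2r)}+O(1)$ and $\tau>\theta_0$. Since $\|F-E(0)\|=t$, the left-hand side equals $\rho^2+2\xi x-2yt+O(r)$. Hence $\rho^2-2yt\le2\rho\sqrt{2\tau r}+O(r)$, and so
\[
V=t+\tau-r\ge\frac{\rho^2}{2y}-2\sqrt{\tau\theta_0}+\tau-o(1)=T+(\sqrt\tau-\sqrt{\theta_0})^2-o(1).
\]
Letting $\tau\to\theta_1$ completes the proof. \hfill$\blacksquare$

\end{document}
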